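# Tight Memory Bounds in Risk Sensitive Constrained MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that maximizes expected reward under an entropic risk constraint must remember part of its past. Ghosh and Moharrami (2025) store a discretized budget with order $\sqrt K$ values and obtain $\tilde O(K^{3/4})$ regret and violation over $K$ episodes. We determine how far any randomized scheme can reduce this memory, in the worst case over finite MDPs.

Let the horizon $H$ exceed a constant, let $\alpha<0$ be the risk parameter, and let $0<\epsilon\le\min\{1,|\alpha|H\}$. With one constraint, $\Theta(\Phi)$ memory states are necessary and sufficient for a feasible $\epsilon$-optimal policy, where
$$\Phi=\min\Big\{H^2/\epsilon,\ \sqrt{|\alpha|H^3/\epsilon}\Big\}.$$
With a fixed number $I\ge2$ of constraints and $|\alpha|H\ge 8I$, the answer is $\Theta(\Phi^I)$ if a violation of $\epsilon$ is tolerated. Under exact feasibility, with a Slater margin of $1/|\alpha|$, it is $\Theta\big((|\alpha|H)^{I-1}(H^2/\epsilon)^{I/2}\big)$.

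For one constraint, order $K^{1/4}$ states therefore suffice for $\tilde O(\sqrt K)$ regret and violation, by a learner with no running-time guarantee. The exponent $1/4$ is optimal when $H$ may grow logarithmically in $K$.

## 1. Introduction

In a constrained Markov decision process (CMDP) with expectation constraints, a randomized Markov policy is optimal (Altman, 1999). This fails when a constraint is risk sensitive. The risk the agent can afford then depends on the utility it has already collected.

Ghosh and Moharrami (2025) exhibit this failure for the entropic risk measure in a three-step example. Their algorithm appends a budget to the state and discretizes it to $\lceil 2H\sqrt K\rceil$ values. They trace their $K^{3/4}$ regret to the balance between the size of this grid and its error. For several constraints they propose one budget per constraint. Their example does not show how many budget values are needed, or whether another summary of the past would be smaller. This leads to the following question:

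*How much memory does a policy need under entropic risk constraints, and what does too little memory cost a learner?*

**Our Contributions** (for fixed $I$, large $H$, and $\epsilon\le\min\{1,|\alpha|H\}$):

- For one constraint, $\Theta(\Phi)$ states are necessary and sufficient. The upper bound gives exact feasibility without a Slater condition. No factor $e^{|\alpha|H}$ appears.

- For $I\ge2$ constraints and $|\alpha|H\ge8I$, we determine the memory up to constants under both approximate and exact feasibility, the latter with margin $1/|\alpha|$. When $|\alpha|\epsilon\le H$, the ratio of the two answers is $(|\alpha|H)^{I/2-1}$. Exact feasibility thus costs a constant factor for two constraints and a polynomial factor for three or more.

- With too little memory, regret plus violation is at least $K\epsilon$. This holds even if the model is known and violations cancel across episodes.

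- The main tool is a lower bound for randomized automata that track a running sum. It shows that the cost of forgetting is paid again in every round.

### 1.1. Related Works

**Risk Sensitive and Constrained RL:** Budget augmentation appears in Bäuerle and Ott (2011). The closest work is Ghosh and Moharrami (2025). Fei et al. (2020) show that *learning* under entropic risk has a cost exponential in $|\alpha|H$. McMahan (2024) augments the state with $O(H^2S/\epsilon)$ value demands for criteria such as an almost-sure constraint. Kutay et al. (2026) prove memory lower bounds for POMDPs through Fano's inequality. We know of no published matching memory bounds for entropic constraints.

**Approximation of Trade-off Sets:** Our upper bounds combine the grid argument for approximate Pareto sets (Papadimitriou and Yannakakis, 2000) with polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975). The learner uses standard optimism over models (Jaksch et al., 2010; Efroni et al., 2020), and we claim no novelty for that step.

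**Counting with Limited Memory:** Braverman et al. (2020) and Aden-Ali et al. (2024) bound the number of *bits* needed for approximate counting, up to constant factors. We need the number of *states* up to constant factors. Wang (2024) achieves this precision for deterministic counters on worst-case inputs.

Our lower bound borrows three ideas:

- interleaving increments of many scales, from Aden-Ali et al. (2024);
- cancelling an earlier random payoff to reach zero variance, from Mannor and Tsitsiklis (2011);
- proving a weak-type inequality by an obstacle decomposition, from Ouyang et al. (2026). We use a discrete, time-dependent version of their argument.

## 2. Problem Formulation

An instance has $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$, and transition kernels $\mathbb P_h$. The reward $r_h(s,a)$ and the utilities $g^1_h(s,a),\dots,g^I_h(s,a)$ are deterministic and lie in $[0,1]$. Their totals over an episode are $R$ and $G=(G_1,\dots,G_I)$. Write $\beta=|\alpha|$ and $N=\beta H$, and set
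$$V_r^\pi=\mathbb E_\pi R,\qquad V_{g_i}^\pi=-\tfrac1\beta\log\mathbb E_\pi e^{-\beta G_i}.$$
The benchmark ranges over all randomized history-dependent policies:
$$V^*=\max\{V_r^\pi:\ V_{g_i}^\pi\ge B_i\text{ for all }i\}.$$
All instances are assumed feasible. A policy is *$\epsilon$-optimal* if $V_r^\pi\ge V^*-\epsilon$. It is *$\epsilon$-feasible* if $V^\pi_{g_i}\ge B_i-\epsilon$ for all $i$. An instance *has a margin* if some policy satisfies $V^\pi_{g_i}\ge B_i+1/\beta$ for all $i$.

**Memory:** A policy in $\Pi_m$ carries a memory $z_h\in\{1,\dots,m\}$, with $z_1$ random. It draws $a_h$ given $(h,s_h,z_h)$, and draws $z_{h+1}$ given $(h,s_h,z_h,a_h,s_{h+1})$. The clock and the current state are free. Thus $\Pi_1$ consists of the Markov policies, and a policy that tracks a budget in a grid $\mathcal C$ lies in $\Pi_{|\mathcal C|}$.

**Learning Metric:** A learner observes transitions, rewards and utilities along its own trajectories. If it deploys $\pi^1,\dots,\pi^K$, then
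$$\mathrm{Regret}(K)=\sum_k\big(V^*-V_r^{\pi^k}\big),\qquad \mathrm{Violation}_i(K)=\sum_k\big(B_i-V_{g_i}^{\pi^k}\big).$$

Throughout, $c$, $C$ and $H_0$ are positive constants that depend only on $I$. Vector inequalities are coordinatewise.

## 3. Solution Methodology

**Exponential range:** The constraints are linear in $\mathbb E e^{-\beta G_i}$, which can be as small as $e^{-N}$. Additive approximation on this scale needs exponential precision. We approximate multiplicatively instead.

**Rounding errors need not add up:** A policy may move its grid, round only occasionally, or store recent increments separately. A lower bound must exclude all such schemes, so it cannot simply sum one-step bounds.

### 3.1. Plans and Covers

A *plan* is a vector $(x,y)\in[0,H]\times[e^{-N},1]^I$. It records the expected reward-to-go $x$ and, for each $i$, the expectation $y_i$ of $\exp(-\beta\cdot\text{utility-to-go})$.

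Let $P$ be a finite set of plans. A subset $Q$ is an *$(\eta_r,\eta_g)$-cover* if, for every $(x,y)\in P$, some $(x',y')\in\operatorname{conv}Q$ satisfies
$$x'\ge x-\eta_r,\qquad y'\le e^{\beta\eta_g}y.$$
By linearity, the same then holds for every point of $\operatorname{conv}P$.

### 3.2. The Hard CMDP

The agent first receives random utility and then trades it away. Any amount it fails to trade exactly is charged a risk premium.

**Parameters:** Fix powers of two $L\ge\mu\ge1$, and put
$$\gamma=\frac{H}{32IL},\quad \theta=\beta\gamma,\quad b=\min\{1,\theta\},\quad n=\left\lfloor\frac1{4I}\min\Big\{H,\frac{L}{\mu(1+b\log_2H)}\Big\}\right\rfloor.$$
Assume $H\ge6$ and $n\ge1$. Let $q$ be the power of two in $[1/b,2/b)$. Define the integers
$$\sigma_t=\max\{1,2^{\nu(t)}/q\},$$
where $2^{\nu(t)}$ is the largest power of two dividing $t$. Since $\sum_{t\le n}2^{\nu(t)}\le n(1+\log_2n)$, we have $\sum_{t\le n}\sigma_t\le n(1+b\log_2H)$. Hence
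$$I\Big(2+\sum_{t\le n}\sigma_t\Big)\le L/\mu.\tag{1}$$
For $i<I$, let $v_i=\mathbf e_i-\mathbf e_I$ and $L_i=L$. Let $v_I=\mathbf e_I$ and $L_I=L/\mu$.

**Blocks:** By default, each step pays reward $1/2$ and utility $1/2$ in every coordinate. A block for $v\in\mathbb Z^I$ lasts $\ell=\lceil2\gamma\|v\|\rceil$ steps, where $\|v\|=\max\{|v|_\infty,\mu|\langle\mathbf 1,v\rangle|\}$.

- In a *coin block*, the state is a fresh fair bit $\zeta$, held throughout the block. Each step adds $\zeta\gamma v/\ell$ to the utility vector. Actions have no effect.
- In a *trade block*, the state is $0$. At each step, action $a\in\{0,1\}$ subtracts $a\gamma v/\ell$ from the utility vector and adds $a\mu\gamma\langle\mathbf 1,v\rangle/\ell$ to the reward.

All payoffs lie in $[0,1]$.

**Phases:** One initial step is followed by three phases. Any remaining steps pay the default.

1. Run coin blocks for all $2^jv_i$ with $1\le2^j<L_i$. The sum $X_0$ of the selected vectors is uniform on
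$$\Omega=\{x\in\mathbb Z^I:\ 0\le x_i<L\ (i<I),\ \ 0\le\langle\mathbf 1,x\rangle<L/\mu\},\qquad|\Omega|=L^I/\mu.$$
2. In each round $t=1,\dots,n$, run coin blocks for $\sigma_t\mathbf e_1,\dots,\sigma_t\mathbf e_I$. This gives $X_t=X_{t-1}+\sigma_t\zeta_t$, with $\zeta_t$ uniform on $\{0,1\}^I$.
3. Run trade blocks for all $2^jv_i$ with $1\le 2^j\le L_i$. Let $T\in\mathbb R^I$ be the sum of $av/\ell$ over their steps.

The norms of all block vectors sum to at most $4IL$. The construction therefore takes at most $1+I(2\log_2L+1)+H/2$ steps, and it fits when $H\ge8I\log_2L$.

For smaller $H$, we enlarge the state and action sets. Phase 1 becomes one block of length $\lceil2\gamma IL\rceil$ whose state is $X_0$. Phase 3 becomes one block of length $\lceil4\gamma IL\rceil$ whose actions choose $v$ among the subset sums of the trade vectors. This takes at most $3+H/2\le H$ steps.

In both versions,
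$$G=\tfrac H2\mathbf 1+\gamma(X_n-T),\qquad R=\tfrac H2+\mu\gamma\langle\mathbf 1,T\rangle.\tag{2}$$
Set $B_i=H/2$. We have $X_n=\sum_{i<I}X_{n,i}v_i+\langle\mathbf 1,X_n\rangle v_I$, and by (1) the coefficient of $v_i$ is an integer in $[0,2L_i)$. A history-dependent policy can thus choose $T=X_n$, which is feasible. Hence
$$V^*\ge V^\circ:=\tfrac H2+\mu\gamma\,\mathbb E\langle\mathbf 1,X_n\rangle.$$

**Fallback:** If $\mu\le N/(8I)$, action $1$ at the initial step instead leads to an absorbing state. On this branch all $H$ steps pay reward $0$ and utilities $1/2+1/N$. The instance then has a margin.

## 4. Algorithm

**Algorithm 1** (Pruned backward induction)

1. Set $\mathcal L_{H+1}(s)=\{(0,\mathbf 1)\}$ for every $s$.
2. For $h=H,\dots,1$ and every $s$, form one candidate for each action $a$ and each choice of plans $(x^{s'},y^{s'})\in\mathcal L_{h+1}(s')$:
$$x=r_h(s,a)+\sum_{s'}\mathbb P_h(s'|s,a)\,x^{s'},\qquad y_i=e^{-\beta g_h^i(s,a)}\sum_{s'}\mathbb P_h(s'|s,a)\,y_i^{s'}.$$
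Let $\mathcal L_h(s)$ be the subset of candidates chosen by a pruning rule (Appendices B–D).

Suppose every $\mathcal L_h(s)$ has at most $m$ elements. A policy can store the index of its current plan, play that plan's action, and move to the index of the plan chosen for the next state. Randomizing $z_1$ realizes every point of $\operatorname{conv}\mathcal L_1(s_1)$ within $\Pi_m$.

**Algorithm 2** (Optimistic learning with memory $m$ and tolerance $\epsilon'$)

Let $\iota=\log(4SAHK/\delta)$. Let $n_h^k(s,a)$ count the visits to $(h,s,a)$ before episode $k$. In episode $k$:

1. Call a model *plausible* if, at every visited triple, it has the observed payoffs and its transition law is within $\ell_1$ distance $\sqrt{2S\iota/n_h^k(s,a)}$ of the empirical law.
2. Among pairs of a plausible model and a policy in $\Pi_m$ that is $\epsilon'$-feasible in it, choose one with the largest reward value. Deploy its policy. If there is no pair, deploy any policy in $\Pi_m$.

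**Computational Challenge:** The maximum exists by compactness. We use both algorithms only to show what is attainable, and make no claim about running time.

## 5. Analysis

### 5.1. Main Result

Recall that $N=|\alpha|H$ and $\Phi=\min\{H^2/\epsilon,\sqrt{|\alpha|H^3/\epsilon}\}$.

**Theorem 5.1** (One constraint). *Let $I=1$, $\alpha<0$ and $\epsilon>0$.*

*(a) Every instance has a feasible $\epsilon$-optimal policy with at most $4\lceil\Phi\rceil$ memory states.*

*(b) If $H\ge H_0$ and $\epsilon\le\min\{1,N\}$, some instance has no $\epsilon$-feasible $\epsilon$-optimal policy with at most $c\Phi$ memory states.*

**Theorem 5.2** (Several constraints). *Let $I\ge2$, $H\ge H_0$, $N\ge8I$ and $0<\epsilon\le1$. Put $\Psi=N^{I-1}(H^2/\epsilon)^{I/2}$.*

*(a) Every instance has an $\epsilon$-feasible $\epsilon$-optimal policy with at most $C\Phi^I$ memory states. Some instance with a margin has none with at most $c\Phi^I$.*

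*(b) Every instance with a margin has a feasible $\epsilon$-optimal policy with at most $C\Psi$ memory states. Some instance with a margin has none with at most $c\Psi$.*

The hard instances have $S\le3$ and $A=2$ whenever $H\ge C\log((2+\beta)/\epsilon)$. Some such condition is needed, because $(SA)^H$ memory states can store the whole history.

**Theorem 5.3** (Online learning). *Let $V_{g,\max}=(e^{\beta H}-1)/\beta$.*

*(a) Suppose $\Pi_m$ contains an $\epsilon'$-feasible $\epsilon$-optimal policy. With probability at least $1-\delta$, Algorithm 2 satisfies, for every $i$,*
$$\mathrm{Regret}(K)\le K\epsilon+6H^2S\sqrt{AK\iota},\qquad\sum_k\big(B_i-V_{g_i}^{\pi^k}\big)_+\le K\epsilon'+6V_{g,\max}HS\sqrt{AK\iota}.$$

*(b) On the hard instances of Theorems 5.1(b) and 5.2(a), every sequence of policies with at most $c\Phi^I$ memory states satisfies*
$$\mathrm{Regret}(K)+\sum_i\mathrm{Violation}_i(K)\ge K\epsilon.$$

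For one constraint, take $\epsilon=K^{-1/2}$ and $\epsilon'=0$. Then $4\lceil\sqrt{|\alpha|H^3}\,K^{1/4}\rceil$ states give $\tilde O(\sqrt K)$ regret and violation. Ghosh and Moharrami (2025) use $\lceil2H\sqrt K\rceil$ states for $\tilde O(K^{3/4})$.

Conversely, fix $\kappa\in(0,1/2)$ and take $H=\lceil C\log K\rceil$, $N=8I$ and $\epsilon=K^{\kappa-1/2}$. Then $S$, $A$, $H$ and $V_{g,\max}$ are all $O(\log K)$. For large $K$, a memory of $K^{I(1/4-\kappa/2)}$ states forces regret plus violation of at least $K^{1/2+\kappa}$. So $I/4$ is the optimal memory exponent for square-root rates.

### 5.2. Proof Outline

**Step 1**: Small covers give small policies.

**Lemma 5.4.** *Suppose Algorithm 1 always retains an $(\eta_r,\eta_g)$-cover of size at most $m$. For every history-dependent $\pi$, some $\pi'\in\Pi_m$ has $V_r^{\pi'}\ge V_r^\pi-H\eta_r$ and $V_{g_i}^{\pi'}\ge V_{g_i}^\pi-H\eta_g$ for all $i$.*

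**Step 2**: We construct two kinds of covers.

**Lemma 5.5.** *If $N\ge1$ and $0<\eta\le1$, every finite set of plans has an $(\eta H,\eta H)$-cover of size at most $C\min\{1/\eta,\sqrt{N/\eta}\}^I$.*

**Lemma 5.6.** *If $I\ge2$, $N\ge1$ and $0<\eta\le1$, every finite set of plans has a $(2\eta H,2\eta/\beta)$-cover of size at most $CN^{I-1}\eta^{-I/2}$.*

**Step 3**: We show that the cost of forgetting accumulates. Let $X_t$ be as in Section 3.2. An *automaton of width $w$* is a sequence of finite-valued random variables $Z_0,\dots,Z_n$ with the following properties. The variable $Z_0$ determines $X_0$. For $t\ge1$, the input $\zeta_t$ is independent of the past, and $Z_t$ is computed from $(t,Z_{t-1},\zeta_t)$ and fresh randomness and takes at most $w$ values. Define the conditional entropic risk
$$Y_{t,i}=-\tfrac1\theta\log\mathbb E\big[e^{-\theta X_{t,i}}\mid Z_t\big].$$

**Lemma 5.7** (Tracking). *If $w\le|\Omega|/4^{I+1}$, then $\mathbb E\langle\mathbf 1,X_n-Y_n\rangle\ge c\,b\,n$.*

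The proof compares the laws of $X_t$ and $Y_t$. The first is spread over about $|\Omega|$ points, while the second has at most $w$ atoms. Their difference solves a discrete diffusion equation whose source is controlled by the risk premium. A weak-type inequality shows that a small source cannot sustain so large a difference.

**Step 4**: We transfer this bound to the CMDP.

**Lemma 5.8.** *In the instance of Section 3.2, every $\pi\in\Pi_m$ with $m\le L^I/(2\cdot4^{I+1}\mu)$ satisfies*
$$V^\circ-V_r^\pi+\mu\sum_i\big(B_i-V_{g_i}^\pi\big)\ \ge\ c\min\{\mu\gamma bH,\ bH,\ H/\log_2H\}.\tag{3}$$

**Upper Bounds**: Theorem 5.1(a) is proved in Appendix D, and Theorem 5.3(a) in Appendix G. For Theorem 5.2(a), apply Lemmas 5.4 and 5.5 with $\eta=\epsilon/H^2$.

For Theorem 5.2(b), put $\eta=\epsilon/(6H^2)$. Follow the margin policy with probability $p=4\eta H$, and an optimal policy otherwise. This loses at most $pH$ in reward and gives
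$$\mathbb Ee^{-\beta G_i}\le\big(1-p(1-1/e)\big)e^{-\beta B_i}\le e^{-2\eta H}e^{-\beta B_i}.$$
Lemmas 5.4 and 5.6 turn this mixture into a feasible policy with $C\Psi$ states. The total reward loss is at most $6\eta H^2=\epsilon$.

**Lower Bounds**: Choose a large constant $\Lambda=\Lambda(I)$, and then choose $H_0$ large in terms of $\Lambda$. In particular, $H/\log_2H\ge\Lambda\ge\Lambda\epsilon$.

For approximate feasibility, take $\mu=1$ and choose $L$ so that $\Lambda H/\Phi\le\gamma<2\Lambda H/\Phi$. Then $L>\Phi/(64I\Lambda)$. Since $\epsilon\le\min\{1,N\}$, we have $\Phi\ge H$, and so $n\ge1$. Moreover,
$$\gamma bH=\min\{\gamma H,\beta\gamma^2H\}\ge\Lambda\epsilon,\qquad bH\ge\min\{H,\Lambda\sqrt{N\epsilon}\}\ge\Lambda\epsilon.$$
For $m\le c\Phi^I$, the left side of (3) therefore exceeds $(I+1)\epsilon$. This proves the lower bounds in Theorems 5.1(b) and 5.2(a). Summing over episodes proves Theorem 5.3(b).

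For exact feasibility, choose $\mu\in(N/(16I),N/(8I)]$. Choose $L$ so that $\Lambda\sqrt\epsilon/N\le\gamma<2\Lambda\sqrt\epsilon/N$. Then $b=\theta$ and $L/\mu>H/(8\Lambda\sqrt\epsilon)$. Hence $n\ge1$ and $L^I/\mu\ge c\Psi$. Also,
$$\mu\gamma bH\ge\Lambda^2\epsilon/(16I),\qquad bH\ge\Lambda\sqrt\epsilon\ge\Lambda\epsilon.$$
For a feasible policy the sum in (3) is nonpositive, so its reward loss exceeds $\epsilon$. This completes Theorem 5.2(b).

In both cases $L\le(1+\beta)H^2/\epsilon$, which gives the stated condition for $S\le3$ and $A=2$.

## 6. Extension

**Extension to a risk-sensitive objective**: Ghosh and Moharrami (2025) suggest an additional budget for an entropic objective. Suppose the objective has the same parameter $\alpha$. The proofs of Lemmas 5.4 and 5.5 apply with $x$ replaced by the expectation of $\exp(-\beta\cdot\text{reward-to-go})$, treated as one more $y$-coordinate. For $N\ge1$ and $\epsilon\le1$, $C\Phi^I$ states thus still give an $\epsilon$-feasible $\epsilon$-optimal policy. The exponent remains $I$.

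## 7. Conclusion and Future Work

In the parameter ranges of Theorems 5.1 and 5.2, we have determined the memory required by entropic constraints up to constants depending on $I$. It is polynomial in $|\alpha|H$ and exponential in $I$. For $|\alpha|\epsilon\le H$ and with a margin, exact feasibility first changes its order at three constraints.

We have not determined the answer for $\epsilon>\min\{1,N\}$. For several constraints, the cases of $N<8I$ and of smaller margins are also left open. An efficient learner with the optimal memory would be a useful next step.

## A. Proof of Lemma 5.4

We use backward induction. The claim is that the plan of any policy started at $(h,s)$ is matched, within tolerances $(H+1-h)(\eta_r,\eta_g)$, by a point of $\operatorname{conv}\mathcal L_h(s)$. This is trivial at $h=H+1$.

At step $h$, condition on the action and the next state, and replace each continuation plan by its match. The formulas of Algorithm 1 are affine and monotone in the continuation plans, and homogeneous in $y$. The result therefore lies in the convex hull of the candidates and has errors at most $(H-h)(\eta_r,\eta_g)$. Passing to the cover adds $(\eta_r,\eta_g)$. ∎

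## B. Proof of Lemma 5.5

We recall a classical fact together with its proof.

**Lemma B.1** (Dudley; Bronshtein and Ivanov). *Let $P\subset[0,1]^{I+1}$ be finite and let $0<t\le1$. There is $Q\subseteq P$ with $|Q|\le Ct^{-I/2}$ such that every point of $P$ is within distance $t$ of $\operatorname{conv}Q$.*

*Proof.* For each unit vector $u$, fix a maximizer $p(u)\in P$ of $\langle u,\cdot\rangle$. The point $p(u)+u$ lies on the boundary of the unit neighborhood of $\operatorname{conv}P$. By nearest-point projection, this boundary is a 1-Lipschitz image of a sphere of radius $C$. It thus splits into $Ct^{-I/2}$ pieces of diameter at most $\sqrt t$.

For each piece containing some $p(u')+u'$, retain one such $p(u')$. If $p(u)+u$ lies in the same piece, then
$$\langle u,p(u)-p(u')\rangle\le\langle u-u',p(u)-p(u')\rangle\le\tfrac14|p(u)+u-p(u')-u'|^2\le t.$$
So the support functions of $P$ and $Q$ differ by at most $t$ on unit vectors. ∎

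Now map each plan to $(x/H,-\log y_1/N,\dots,-\log y_I/N)\in[0,1]^{I+1}$. Larger coordinates are better. Divide the unit cube into $k^{I+1}$ equal cubes. They form at most $(I+1)k^I$ chains in the direction $\mathbf 1$. Any plan in the highest occupied cube of a chain dominates all plans in its lower cubes. It therefore suffices to cover the highest occupied cubes.

With $k=\lceil1/\eta\rceil$, one plan from each such cube gives a cover of size $C\eta^{-I}$.

If $N\eta\le1$, take $k=\lceil N\rceil$ instead. In $(x,y)$-coordinates each cube is a box. Its $x$-side is at most $H/N$, and each $y_i$-side is at most $e-1$ times its lower endpoint. Rescale the box and apply Lemma B.1 with $t=N\eta/2$. This gives
$$x'\ge x-\eta H,\qquad y'\le(1+2t)y\le e^{\beta\eta H}y.$$
The total size is at most $CN^I(N\eta)^{-I/2}=C(N/\eta)^{I/2}$. ∎

## C. Proof of Lemma 5.6

Rescale $x$ to $[0,1]$. Partition the range of $\log y$ into unit cubes. They form at most $CN^{I-1}$ chains in the direction $\mathbf 1$. We cover the plans of each chain with $C\eta^{-I/2}$ plans.

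Number the cubes of a chain $Q_1,Q_2,\dots$ in increasing order of $y$, starting from the first occupied cube. Let $M_k$ be the largest $x$ among plans in $Q_1,\dots,Q_k$, and let the plan $p_k$ attain it.

Call $k$ *active* if $k=1$ or $\lfloor M_k/\eta\rfloor>\lfloor M_{k-1}/\eta\rfloor$. There are at most $1+1/\eta$ active indices. Retain $p_k$ for each of them.

**Inactive $k$.** Let $j<k$ be the last active index. Every plan $(x,y)$ in $Q_k$ has $x\le M_j+\eta$ and $y\ge y(p_j)$. So $p_j$ covers it.

**Active $k\le2$.** Apply Lemma B.1 to the rescaled plans of $Q_k$ with $t=\eta$. This gives $x'\ge x-\eta$ and $y'\le e^{2\eta}y$ using $C\eta^{-I/2}$ plans.

**Active $k\ge3$.** Retain $p_{k-2}$. It satisfies $y(p_{k-2})\le y/e$ for every plan $(x,y)$ in $Q_k$, so it covers those with $x\le M_{k-2}$.

The remaining plans have $x$ in an interval of length at most $d_k=\eta+M_k-M_{k-2}$. Rescale their box and apply Lemma B.1 with $t=\eta/(4d_k)\le1/4$. This gives $x'\ge x-\eta/4$ and $y'\le(1+2t)y$.

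Now mix $(x',y')$ with $p_{k-2}$, giving the latter weight $4t$. The reward falls by at most a further $4td_k=\eta$. The $y$-vector becomes at most
$$\big[(1-4t)(1+2t)+4t/e\big]y\le y.$$

The sum of $d_k$ over active $k\ge3$ is at most $\eta(1+1/\eta)+2\le4$. Because $I/2\ge1$, these applications of Lemma B.1 retain at most
$$C\sum_k(d_k/\eta)^{I/2}\le C\Big(\sum_kd_k/\eta\Big)^{I/2}\le C\eta^{-I/2}$$
plans. The individually retained plans number at most $4/\eta\le4\eta^{-I/2}$. ∎

## D. Proof of Theorem 5.1(a)

Let $k=\lceil\Phi\rceil$ and $d=H/k$, so that $Hd\min\{1,\beta d\}\le\epsilon$. Fix $\lambda\ge0$. When the accumulated utility is $\tau$, give the plan $(x,y)$ the score $x-\lambda e^{-\beta\tau}y$.

**Pruning.** For $\tau\in[0,H]$, let $(x(\tau),y(\tau))$ be a candidate of highest score, with ties broken toward larger $x$. Let $\tau'<\tau$, and write $(x',y')$ and $(x,y)$ for the two plans. Their optimality gives
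$$\lambda e^{-\beta\tau}(y-y')\le x-x'\le\lambda e^{-\beta\tau'}(y-y').$$
Hence $x\ge x'$. Moreover, using $(x',y')$ at $\tau$ loses at most $(x-x')(1-e^{-\beta(\tau-\tau')})$ in score.

Mark the points $jd$ for $0\le j<k$. For $1\le j<k$, also mark the least $\tau$ with $x(\tau)\ge jd$, if any exists. The set of such $\tau$ is closed, by the tie-breaking rule. Retain the at most $2k$ plans at the marks.

For any $\tau$, the last mark $\tau'\le\tau$ satisfies $\tau-\tau'\le d$ and $x(\tau)-x(\tau')\le d$. So pruning lowers the best score by at most $d\min\{1,\beta d\}$.

**Accumulation.** Let $W_h(s,\tau)$ be the best retained score. The best candidate score is
$$\max_a\Big\{r_h(s,a)+\sum_{s'}\mathbb P_h(s'|s,a)\,W_{h+1}\big(s',\tau+g_h(s,a)\big)\Big\}.$$
The best score over all policies obeys the same recursion without pruning. Backward induction on the ranges $\tau\in[0,h-1]$ yields a deterministic policy in $\Pi_{2k}$ whose plan satisfies
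$$x-\lambda y\ge V^*-\epsilon-\lambda e^{-\beta B}.\tag{4}$$

**Exact feasibility.** Let $\mathcal K$ be the convex hull of the plans of the finitely many deterministic policies in $\Pi_{2k}$. Suppose $\mathcal K$ missed the quadrant $\{x\ge V^*-\epsilon,\ y\le e^{-\beta B}\}$. Then a functional $\lambda_0x-\lambda_1y$ with $\lambda_0,\lambda_1\ge0$ would separate them strictly. A small perturbation makes $\lambda_0>0$, which contradicts (4) for $\lambda=\lambda_1/\lambda_0$.

So $\mathcal K$ meets the quadrant. Increase $x$ from a common point until it reaches the boundary of $\mathcal K$. The resulting point is a mixture of at most two policies in $\Pi_{2k}$, and such a mixture lies in $\Pi_{4k}$. ∎

## E. Proof of Lemma 5.7

For $f:\mathbb Z^I\to\mathbb R$, define
$$P_tf(x)=\mathbb Ef(x-\sigma_t\zeta_t),\qquad\nabla_if(x)=f(x)-f(x+\mathbf e_i).$$
Let $\mathcal D$ be the family of operators $b\nabla_i$ and $\nabla_i\nabla_j$. They commute with every $P_t$. For finitely supported $f_1,\dots,f_n$, define $Uf$ by
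$$(Uf)_0=0,\qquad(Uf)_t=P_t(Uf)_{t-1}+f_t.$$
Norms of sequences are taken over $\{1,\dots,n\}\times\mathbb Z^I$.

**Lemma E.1.** *For $D\in\mathcal D$, we have $\|DUf\|_2\le43\|f\|_2$.*

*Proof.* Take Fourier transforms in $x$. Fix a nonzero frequency in $[-\pi,\pi]^I$, and let $\omega$ be its largest coordinate in absolute value. The symbol of $P_t$ has modulus at most $|\cos(\sigma_t\omega/2)|$. The symbols of $b\nabla_i$ and $\nabla_i\nabla_j$ have moduli at most $b\omega$ and $\omega^2$.

Let $\kappa_d$ be the supremum of $\prod_t|\cos(\sigma_t\omega/2)|$ over all runs of $d$ consecutive positive integers $t$, with $\kappa_0=1$. Then
$$|\widehat{(Uf)_t}|\le\sum_{s\le t}\kappa_{t-s}|\hat f_s|.$$

For odd $t$ we have $\sigma_t=1$, and $\cos(\omega/2)\le1-\omega^2/\pi^2$. Thus $\kappa_d\le(1-\omega^2/\pi^2)^{\lfloor d/2\rfloor}$, and
$$\sum_d\kappa_d\le2\pi^2/\omega^2.$$

Next choose $j\ge0$ with $2^j\omega\in(\pi/2,\pi]$. Put $W=q2^{j+1}\le4\pi/(b\omega)$. Every run of $W$ integers contains a $t$ with $\sigma_t=2^j$, whose factor is at most $2^{-1/2}$. Thus
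$$\sum_d\kappa_d\le\frac{W}{1-2^{-1/2}}\le\frac{43}{b\omega}.$$

Use the first bound for $\nabla_i\nabla_j$ and the second for $b\nabla_i$. Young's convolution inequality in $t$ and Plancherel's identity finish the proof. ∎

**Lemma E.2.** *For $D\in\mathcal D$ and $\rho>0$,*
$$\#\{(t,x):|D(Uf)_t(x)|\ge\rho\}\le C\|f\|_1/\rho.$$

*Proof.* By splitting $f$ into positive and negative parts, we may assume $f\ge0$. Put $o_0=0$, and define
$$\bar f_t=\min\{\rho,\ P_to_{t-1}+f_t\},\qquad o_t=P_to_{t-1}+f_t-\bar f_t.$$
Both are nonnegative, and $Uf=o+U\bar f$. Since $P_t$ preserves mass, $\|\bar f\|_1\le\|f\|_1$.

Wherever $o>0$ we have $\bar f=\rho$. So $o$ is supported on at most $\|f\|_1/\rho$ points, and $Do$ on at most four times as many.

Finally, $\|\bar f\|_2^2\le\rho\|f\|_1$. By Lemma E.1 and Chebyshev's inequality, $|DU\bar f|\ge\rho$ on at most $43^2\|f\|_1/\rho$ points. ∎

We now prove Lemma 5.7. Write $\mathcal E=\mathbb E\langle\mathbf 1,X_n-Y_n\rangle$.

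**Decomposing the premium.** Put $u_t=Y_{t-1}+\sigma_t\zeta_t-Y_t$. Given $Z_{t-1}$, the pair $(\zeta_t,Z_t)$ is independent of $X_{t-1}$. The tower property therefore gives $\mathbb E[e^{-\theta u_{t,i}}\mid Z_t]=1$. With
$$\chi(u)=u-\frac{1-e^{-\theta u}}\theta,$$
this reads
$$\mathbb E[u_{t,i}\mid Z_t]=\mathbb E[\chi(u_{t,i})\mid Z_t].\tag{5}$$
Let $\chi_t=\sum_i\chi(u_{t,i})$. Since $Y_0=X_0$, telescoping gives $\mathcal E=\sum_t\mathbb E\chi_t$. We also have
$$\chi(u)\ge e^{-1}\min\{\theta u^2,|u|\}.\tag{6}$$
Indeed, $(s-1+e^{-s})/s^2=\int_0^1(1-r)e^{-rs}\,dr$ decreases in $s$ and equals $e^{-1}$ at $s=1$. This proves (6) for $\theta|u|\le1$. Convexity and $\chi(0)=0$ give the rest.

**Smoothing the laws.** Let $\psi_k$ be the $k$-fold convolution of the indicator of $[0,1)$. It is nonnegative and supported on $[0,k]$, and its integer translates sum to one. For $k\ge3$ it satisfies $\psi_k'(y)=\psi_{k-1}(y)-\psi_{k-1}(y-1)$.

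Set $\psi(y)=\prod_i\psi_4(y_i)$, a $C^2$ function. For each $y\in\mathbb R^I$, as functions of $x\in\mathbb Z^I$,
$$\partial_i\psi(y-x)=\nabla_ip_y^{i}(x),\qquad\partial_i\partial_j\psi(y-x)=\nabla_i\nabla_jp_y^{ij}(x).\tag{7}$$
Here $p_y^i$ and $p_y^{ij}$ are probability mass functions supported near $y$. They are obtained by lowering the index of the differentiated factors.

Define $F_t(x)=\mathbb E\psi(X_t-x)-\mathbb E\psi(Y_t-x)$. Then $F_0=0$. Since $\zeta_t$ is independent of the past,
$$F_t=P_tF_{t-1}+J_t,\qquad J_t(x)=\mathbb E\big[\psi(Y_t+u_t-x)-\psi(Y_t-x)\big].$$

**Bounding the source.** Fix $t$, and write $u=u_t$ and $Y=Y_t$. By (5),
$$J_t(x)=\mathbb E\,\mathcal R(x)+\sum_i\mathbb E\big[\chi(u_i)\,\partial_i\psi(Y-x)\big],$$
where $\mathcal R(x)=\psi(Y+u-x)-\psi(Y-x)-\sum_iu_i\partial_i\psi(Y-x)$.

On the event $\theta|u|_\infty\le1$, write
$$\mathcal R(x)=\sum_{i,j}u_iu_j\int_0^1(1-s)\,\partial_i\partial_j\psi(Y+su-x)\,ds.$$
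Here $|u_iu_j|\le e\chi_t/\theta\le e\chi_t/b$ by (6). On the complementary event, write
$$\mathcal R(x)=\sum_iu_i\int_0^1\big[\partial_i\psi(Y+su-x)-\partial_i\psi(Y-x)\big]\,ds.$$
Here $|u_i|\le e\chi_t$ by (6).

Substituting (7) gives $J_t=\sum_{D\in\mathcal D}Df_t^D$, where each $f_t^D$ is finitely supported and $\|f_t^D\|_1\le C\,\mathbb E\chi_t/b$. Hence $F=\sum_DDUf^D$. By Lemma E.2 and a union bound,
$$\#\{(t,x):F_t(x)\ge\rho\}\le\frac{C\mathcal E}{b\rho}.\tag{8}$$

**Counting.** The function $x\mapsto\mathbb E\psi(X_t-x)$ has total mass one and is at most $1/|\Omega|$ everywhere. Its support lies in a translate of $\Omega+\{0,\dots,2+\sum_{s\le n}\sigma_s\}^I$. By (1), this set has at most $2^I|\Omega|$ points.

Take $\rho=2^{-I-2}/|\Omega|$. The points where this function is below $\rho$ carry mass at most $1/4$. So it is at least $\rho$ on at least $3|\Omega|/4$ points.

For $t\ge1$, the function $x\mapsto\mathbb E\psi(Y_t-x)$ is nonzero on at most $4^Iw\le|\Omega|/4$ points. Thus $F_t\ge\rho$ on at least $|\Omega|/2$ points for each $t=1,\dots,n$. Comparison with (8) gives $\mathcal E\ge cbn$. ∎

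## F. Proof of Lemma 5.8

First suppose $\pi$ never takes the fallback. Let $Z_0$ consist of $X_0$ and the state and memory at the last step of Phase 1. For $t\ge1$, let $Z_t$ be the state and memory at the last step of round $t$. The state in Phase 2 is a bit, so this is an automaton of width $2m\le|\Omega|/4^{I+1}$.

Given $Z_n$, the trade $T$ is independent of $X_n$. By (2) and Jensen's inequality,
$$V_{g_i}^\pi=\frac H2-\frac1\beta\log\mathbb Ee^{-\theta(Y_{n,i}-T_i)}\le B_i+\gamma\,\mathbb E[Y_{n,i}-T_i].$$
Also $V^\circ-V_r^\pi=\mu\gamma\,\mathbb E\langle\mathbf 1,X_n-T\rangle$. The terms in $T$ cancel, so by Lemma 5.7 the left side of (3) is at least
$$\mu\gamma\,\mathbb E\langle\mathbf 1,X_n-Y_n\rangle\ge c\mu\gamma bn.$$
Since $n\ge1$, the floor in its definition loses at most a factor of two. Using $\gamma L=H/(32I)$, we get
$$\mu\gamma bn\ge c\min\Big\{\mu\gamma bH,\ \frac{bH}{1+b\log_2H}\Big\},$$
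which implies (3).

For the fallback policy, the left side of (3) is at least $H/2-\mu I/\beta\ge3H/8$. So (3) holds there too.

Conditioning on the first action writes any $\pi\in\Pi_m$ as a mixture of the fallback and a policy in $\Pi_m$ that avoids it. The left side of (3) is concave in the mixing weight, because the logarithm is concave. Hence (3) holds for $\pi$. ∎

## G. Proof of Theorem 5.3(a)

The empirical law $\hat p$ of $j$ independent samples from a law $p$ on $S$ points satisfies $\Pr(\|\hat p-p\|_1\ge u)\le2^Se^{-ju^2/2}$ (Weissman et al., 2003). A union bound over triples and sample sizes shows that the true model is always plausible, with probability at least $1-\delta/2$. On this event, $\pi^k$ is $\epsilon'$-feasible and has reward at least $V^*-\epsilon$ in the selected model.

Define
$$\hat d_k=\sum_h\min\left\{1,\sqrt{\frac{2S\iota}{\max\{1,n_h^k(s_h^k,a_h^k)\}}}\right\},$$
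and let $d_k$ be its expectation given the earlier episodes. A summand equals one at an unvisited triple.

Couple the runs of $\pi^k$ in the true and selected models step by step. Their states or payoffs differ with probability at most $d_k$. The reward values therefore differ by at most $Hd_k$. Since $e^{-\beta G_i}\in[e^{-N},1]$, the entropic values differ by at most
$$\frac{e^N}\beta(1-e^{-N})\,d_k=V_{g,\max}d_k.$$

A triple visited $j$ times contributes at most $3\sqrt{2S\iota j}$ to $\sum_k\hat d_k$. The Cauchy–Schwarz inequality then gives $\sum_k\hat d_k\le3HS\sqrt{2AK\iota}$. By Azuma's inequality, with probability at least $1-\delta/2$,
$$\sum_kd_k\le\sum_k\hat d_k+H\sqrt{2K\iota}\le6HS\sqrt{AK\iota}.$$
Summing the per-episode bounds proves both claims. ∎
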